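\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sH}{\mathsf{H}}

\begin{document}

\title{Polarization Decomposition for Channels with Memory:\\ Pair Interactions That Decay Faster Than the Inverse Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qi and Wang proposed an $O(L^{\log 3}\log L)$ algorithm for the $L$ subchannel capacities of a polar code over a binary-input memoryless channel, and left channels with memory open. Here the memory is carried by a hidden sequence over a fixed finite alphabet. Neighbouring symbols interact arbitrarily, and symbols at distance $r\ge2$ interact in pairs with strength $O(r^{-\alpha})$. For a fixed finite output alphabet, $\alpha>2$ and any $\kappa>5/(\alpha-2)$, a deterministic algorithm returns all $L$ capacities with additive error $\epsilon$ in $O(L(L/\epsilon)^{\kappa})$ real operations. The same bound holds for antipodal signalling in Gaussian noise whose covariance matrix decays as $r^{-\alpha}$ and has eigenvalues bounded away from zero. For finite-state channels with a fixed number of states and outputs, the cost is $L$ times a power of $\log(L/\epsilon)$. The threshold $2$ cannot be lowered in the finite-alphabet model unless $\mathrm{P}=\mathrm{NP}$: for every $\alpha<2$, approximating one subchannel capacity within $1/4$ is NP-hard.
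\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} turn $L$ uses of a binary-input channel into $L$ subchannels $W_L^{(i)}$ and send data over those whose capacity is close to one. To design such a code, or to measure the rate it loses at a finite length, one wants the numbers $I(W_L^{(i)})$. Each of them is defined by a sum over exponentially many outputs.

For binary-input memoryless channels (BMCs), the standard rigorous method is that of Tal and Vardy \cite{tv}, whose error is analyzed in \cite{phtt}. It merges outputs after every polarization step and takes time $O(L\mu^2\log\mu)$ when $\mu$ outputs are kept. With $q$ inputs, the worst-case loss of such a reduction has order $\mu^{-2/(q-1)}$ \cite{kt}. Partial orders reduce the number of subchannels to be evaluated \cite{mhu}, and Bhattacharyya parameters of discrete symmetric channels have recently been studied by complex analysis \cite{xwb}. Qi and Wang \cite{qw} write each $I(W_L^{(i)})$ as a combination of conditional entropies and evaluate all of them in $O(L^{\log3}\log L)$ operations by pruning trees. Their pruning replaces several observations by one with the same detection error probability, and the effect of this replacement on the capacity is not bounded there. They note that their decomposition fails when the noise or the source has memory, and they ask for an approximate decomposition, with an error analysis, when correlations decay.

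Polarization is known to occur for broad classes of processes with memory \cite{st,sht}; see also \cite{qw2}. Finite-state channels have a trellis version of the successive cancellation decoder \cite{wang}, which allows Monte Carlo estimates of the subchannels. A variant of polar codes with polynomial-time guarantees for hidden Markov models is given in \cite{gns}. These algorithms work with an explicit state space. If interactions decay as a power of the distance, a truncation that is accurate over the whole block retains a polynomially long window, and the trellis has exponentially many states. For long-range chains with $\alpha>2$, Achutha et al.\ \cite{akkk} approximate the Gibbs state in quasi-polynomial time, even in the quantum case. A subchannel capacity poses a further difficulty, because it averages a nonlinear function of the posterior over all observations.

\textbf{The aim of this paper is to compute all subchannel capacities, deterministically and with a proved error bound, for channels whose memory may be infinite.} We know of no earlier polynomial-time algorithm with such a guarantee for power-law memory. The results are the following.
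\begin{itemize}
\item For the pair-interaction model of Definition \ref{def:model} with $\alpha>2$, one formula describes how any dyadic block enters any subchannel (Theorem \ref{thm:dec}). It leads to a pruning rule that is accurate whatever surrounds the block (Theorem \ref{thm:prune}).
\item For fixed alphabets and $\alpha>2$, all $L$ capacities are computed within $\epsilon$ in $O(L(L/\epsilon)^\kappa)$ operations, for any $\kappa>5/(\alpha-2)$. For finite-state channels the cost is $L\,\mathrm{polylog}(L/\epsilon)$. No stationarity, symmetry or mixing is assumed. This is the main result (Theorem \ref{thm:main}).
\item The bound $O(L(L/\epsilon)^\kappa)$ also holds for Gaussian noise whose covariance decays with exponent $\alpha>2$ and has eigenvalues bounded away from zero (Theorem \ref{thm:gauss}). For a smooth positive spectral density, every $\kappa>0$ is allowed.
\item In the finite-alphabet model the problem is NP-hard for every $\alpha<2$. Computing polynomially many digits is \#P-hard even when the interactions decay exponentially (Theorem \ref{thm:hard}).
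\end{itemize}
At fixed accuracy, these costs are of lower order than the memoryless bound of \cite{qw} for finite-state channels, for smooth positive spectra, and whenever $\alpha\ge11$.

Several tools are borrowed. Alternating exact combination with compression is the scheme of \cite{tv}; Feng, Liu and Liu use it for total variation distance \cite{fll}, and blocks of a long-range chain are merged dyadically in \cite{akkk}. Compressing a measure by Carath\'eodory's theorem while keeping local moments is the recombination method of Litterer and Lyons \cite{ll}. Selecting monomials through $\ell^p$ summability follows Cohen, DeVore and Schwab \cite{cds}. The role of $\alpha=2$ in one-dimensional statistical mechanics goes back to Ruelle \cite{ruelle} and Dyson \cite{dyson}. Our contribution is to compress both the hidden configurations and the observations, keeping all weights nonnegative, so that the entropy errors add over the tree.

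Section \ref{sec:pre} defines the model. Section \ref{sec:dec} gives the decomposition. Section \ref{sec:alg} contains the algorithms, their analysis and the hardness results. Section \ref{sec:app} treats code construction and rate loss, and Section \ref{sec:dis} lists what remains open.

\emph{Notations:} We write $x_a^b=(x_a,\dots,x_b)$, $\oplus$ for addition modulo $2$, $\log$ for the binary logarithm and $h_2$ for the binary entropy. The block length is $L=2^l\ge2$, the accuracy is $\epsilon\in(0,1/2]$, and $Q\triangleq L/\epsilon$. An operation is an arithmetic operation, comparison, exponential or logarithm on real numbers; bit complexity is treated in Corollary \ref{cor:bits}. Implied constants may depend on the fixed parameters $\cS,C,\alpha,\kappa,p$ introduced below.

\section{Preliminary}\label{sec:pre}
\subsection{Polar code}
A \emph{block} is a dyadic subinterval of $[1,L]$. The $2L-1$ blocks form a binary tree. The polar transform of one bit is the bit itself. If the left and right halves of a block have transforms $u'$ and $u''$, the block has the transform
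\begin{equation}\label{eq:polar}
u_{2j-1}=u'_j\oplus u''_j,\qquad u_{2j}=u''_j .
\end{equation}
This is the transform of \cite{arikan} including the bit reversal, which matters once there is memory. Let $U_1^L$ be the transform of the input $X_1^L$, let $Y_1^L$ be the output, and put
\begin{equation}
H_i\triangleq H(U_i\mid U_1^{i-1},Y_1^L).
\end{equation}
For independent uniform inputs, $I(W_L^{(i)})=1-H_i$. We compute $H_i$ and allow correlated inputs as well.

\subsection{Basic definitions}
\begin{definition}\label{def:model}
Fix a finite set $\cS$, a map $\chi:\cS\to\{0,1\}$ and constants $C\ge1$, $\alpha>0$. Let $\cY\subset[-1,1]$ be finite. An \emph{$\alpha$-process with output coupling $\rho\ge0$} has hidden symbols $Z_t\in\cS$, inputs $X_t=\chi(Z_t)$, outputs $Y_t\in\cY$ and law
\begin{equation}\label{eq:model}
P(z_1^L,y_1^L)\propto\prod_{t}w_t(z_t,y_t)\prod_{s<t}\Psi_{st}(z_s,z_t)\,e^{K_{st}y_sy_t}.
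\end{equation}
Here $w_t$ and $\Psi_{t,t+1}$ are arbitrary nonnegative functions, the total weight is positive, and
\begin{equation}\label{eq:decay}
|\ln\Psi_{st}|\le C(t-s)^{-\alpha}\quad(t-s\ge2),\qquad |K_{st}|\le\rho\,(t-s)^{-\alpha}\quad(t-s\ge1).
\end{equation}
The process is \emph{finite-state} if $\rho=0$ and $\Psi_{st}\equiv1$ for $t-s\ge2$.
\end{definition}

An algorithm may read any value of $w$, $\Psi$ or $K$ in one operation. It is not given the normalizing constant.

\begin{example}\label{ex:1}
A finite-state channel with a hidden Markov input is described by kernels $P_t(x_t,y_t,s_t\mid s_{t-1})$. Take $z_t=(s_{t-1},x_t,s_t)$ and $w_t=P_t$, absorb the initial law into $w_1$, and let $\Psi_{t,t+1}$ be the indicator that the shared states agree. A BMC is the case of one state. For binary additive noise $Y_t=X_t\oplus N_t$, take $Z_t=(X_t,N_t)$; the noise may then be any Ising chain whose couplings obey \eqref{eq:decay}. The factors with $K_{st}$ will be needed for Gaussian noise.
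\end{example}

For $a,b\ge0$ let $\phi(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. This function is concave and homogeneous of degree one, and $0\le\phi(a,b)\le a+b$. For a nonnegative array $M=(M_\omega(b))$ with $b\in\{0,1\}$, define
\[
|M|=\sum_{\omega,b}M_\omega(b),\qquad \Phi(M)=\sum_\omega\phi(M_\omega(0),M_\omega(1)),\qquad \sH(M)=\Phi(M)/|M| .
\]
Thus $\sH(M)$ is the conditional entropy of $b$ given $\omega$. The next two facts are standard, and Appendix \ref{app:prop} proves them.

\begin{property}\label{pr:cont}
Let $|M|>0$.
\begin{enumerate}
\item If $\Phi(M')$ and $|M'|$ differ from $\Phi(M)$ and $|M|$ by at most $\eta|M|$, with $\eta<1$, then $|\sH(M)-\sH(M')|\le2\eta$.
\item If $\sum_{\omega,b}|M_\omega(b)-M'_\omega(b)|\le\eta|M|$, with $\eta\le1/4$, then $|\sH(M)-\sH(M')|=O(\eta\log(1/\eta))$, with an absolute constant.
\end{enumerate}
Both statements also hold when the sums over $\omega$ are integrals.
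\end{property}

\begin{property}\label{pr:car}
Given $n$ vectors in $\mathbb{R}^r$ with nonnegative coefficients, one can find new nonnegative coefficients, at most $r$ of them nonzero, that give the same linear combination. This takes $O(nr+r^3\log(2n))$ operations.
\end{property}

\section{Polarized subchannel decomposition}\label{sec:dec}
In this section and in Section \ref{sec:prune} we assume $\alpha>2$ and $\rho\le C\ln Q$. Fix $p$ with $1/(\alpha-1)<p<1$. Since $p(\alpha-1)>1$, there is a constant integer $k_0\ge1$ with
\begin{equation}\label{eq:k0}
\prod_{k>k_0}\big(1+|\cS|(e^{4C}k^{1-\alpha})^p\big)^2\le\tfrac54 .
\end{equation}
Put $\delta=\epsilon/(c_0L\log Q)$, where $c_0\ge64$ is an absolute constant chosen later. Let $D$ be the least integer with $D\ge k_0$ and $(C+\rho)D^{1-\alpha}\le\delta$. Then $D=Q^{1/(\alpha-1)+o(1)}$ as $Q\to\infty$.

We delete from \eqref{eq:model} all factors with $t-s>D$. This multiplies every weight by a number in $[e^{-L\delta},e^{L\delta}]$. By Property \ref{pr:cont}, each $H_i$ changes by $O(L\delta\log(1/\delta))$, with an absolute constant. From now on we work with the truncated process. For a finite-state process nothing is deleted, and we take $p=1/2$ and $k_0=D=1$ instead.

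\subsection{Transformation of $H_i$}
\begin{definition}
A \emph{table} on a block $B$ is a finite list of \emph{rows} $\omega$. Each row has a word $y^\omega\in\cY^B$ and a nonnegative measure $m_\omega$ on $\{0,1\}\times\cS^B$. Its \emph{entries} are the points $(u,z)$ of positive mass. For a table on $[1,L]$, the quantities $|\cdot|$, $\Phi$ and $\sH$ refer to the array $M_\omega(b)=\sum_zm_\omega(b,z)$.
\end{definition}

\begin{definition}
Let $T'$ and $T''$ be tables on the left and right halves $B'$ and $B''$ of a block. An entry $(u',z')$ of a row $\omega'$ and an entry $(u'',z'')$ of a row $\omega''$ have the joint mass
\begin{equation}\label{eq:comb}
m_{\omega'}(u',z')\,m_{\omega''}(u'',z'')\prod_{s\in B',\,t\in B''}\Psi_{st}(z'_s,z''_t)\exp\big(K_{st}y^{\omega'}_sy^{\omega''}_t\big).
\end{equation}
The table $T'\boxminus T''$ has rows $(\omega',\omega'')$, and this mass is added at the point $(u'\oplus u'',z'z'')$. The table $T'\boxplus T''$ has rows $(\omega',\omega'',v)$ with $v\in\{0,1\}$, and the mass is added at $(u'',z'z'')$ in the row with $v=u'\oplus u''$. In both cases the output words are concatenated.
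\end{definition}

The leaf table $T_{\{t\},1}$ has one row for each $y\in\cY$, with mass $w_t(z,y)$ at $(\chi(z),z)$. Define
\begin{equation}\label{eq:rec}
T_{B,2j-1}=T_{B',j}\boxminus T_{B'',j},\qquad T_{B,2j}=T_{B',j}\boxplus T_{B'',j}.
\end{equation}
By \eqref{eq:polar} and induction, the rows of $T_{B,j}$ correspond one to one to the values of the outputs on $B$ and the first $j-1$ transformed bits of $B$. In such a row, the mass of $(u,z)$ is the product of all factors of \eqref{eq:model} inside $B$ if the transform of $\chi(z)$ starts with those bits followed by $u$. Otherwise it is zero. Hence
\begin{equation}\label{eq:root}
H_i=\sH(T_{[1,L],i}).
\end{equation}
For a given $i$, the recursion uses exactly one table on each block.

\subsection{Explicit expression of a context}
\begin{definition}
A \emph{context} $\cE$ of a block $B$ specifies, for each step on the path from $B$ to the root, an arbitrary table on the sibling block and one of the operations $\boxminus,\boxplus$. For a table $T$ on $B$, the root table obtained by performing these operations is denoted by $\cE[T]$.
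\end{definition}

The \emph{depth} of a site $s\in B$ is $k(s)=1+\min(s-\min B,\max B-s)$. At most two sites have a given depth, and
\begin{equation}\label{eq:out}
\sum_{t\notin B}|s-t|^{-\alpha}\le2\sum_{j\ge k(s)}j^{-\alpha}\le4k(s)^{1-\alpha}.
\end{equation}
The \emph{head} $h$ of an entry $(u,z)$ consists of $u$ and the symbols $z_s$ with $k(s)\le k_0$. There are at most $d\triangleq2|\cS|^{2k_0}$ heads. The sites with $k_0<k(s)\le D$ form the \emph{tail}. A \emph{pattern} $\nu$ assigns symbols of $\cS$ to some set of tail sites. We write $m(h)$ for the mass of the entries with head $h$, and $m(h,\nu)$ for the mass of those that also agree with $\nu$.

For a tail site put $\gamma_s=e^{4C}k(s)^{1-\alpha}$. For a nonempty pattern let $\gamma_\nu$ be the product of $\gamma_s$ over its sites. For the empty pattern put $\gamma_\emptyset=4^{-1/p}$. By \eqref{eq:k0},
\begin{equation}\label{eq:sum}
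\sum_{\nu\ne\emptyset}\gamma_\nu\le\sum_{\nu\ne\emptyset}\gamma_\nu^p\le\tfrac14,\qquad \sum_\nu\gamma_\nu\le\sum_{\nu}\gamma_\nu^p\le\tfrac12 .
\end{equation}
Finally, let $\sigma_s=4\rho\,k(s)^{1-\alpha}$ if $k(s)\le D$, and $\sigma_s=0$ otherwise. A finite-state process has an empty tail and $\sigma_s=0$ for all $s$.

\begin{definition}
A linear functional is \emph{admissible} if it has the form
\begin{equation}\label{eq:adm}
\Lambda(m)=\sum_ha_h\Big(m(h)+\sum_{\nu\ne\emptyset}g_{h\nu}\,m(h,\nu)\Big),\qquad a_h\ge0,\quad|g_{h\nu}|\le\gamma_\nu .
\end{equation}
\end{definition}

A sum of admissible functionals is admissible, because the $a_h$ add and the $g_{h\nu}$ are averaged. By \eqref{eq:sum}, every nonnegative $m$ satisfies
\begin{equation}\label{eq:comp}
\tfrac34\sum_ha_hm(h)\le\Lambda(m)\le\tfrac54\sum_ha_hm(h).
\end{equation}

\begin{theorem}\label{thm:dec}
Under the assumptions of this section, let $\cE$ be a context of $B$. There are a finite set of labels $q$, admissible functionals $\Lambda_{q0},\Lambda_{q1}$ and numbers $\theta_{qs}$ with $|\theta_{qs}|\le\sigma_s$, all depending only on $\cE$, with the following property. For every table $T$ on $B$, the rows of $\cE[T]$ are the pairs $(\omega,q)$ with $\omega$ a row of $T$, and
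\begin{equation}\label{eq:dec}
M_{\omega q}(b)=\exp\Big(\sum_{s\in B}\theta_{qs}y^\omega_s\Big)\,\Lambda_{qb}(m_\omega).
\end{equation}
\end{theorem}

\begin{IEEEproof}
\textbf{Step 1: Labels.} A label $q$ consists of one row from each table of the context and one bit $v$ for each operation $\boxplus$. The rows of $\cE[T]$ are then the pairs $(\omega,q)$. Fix $q$, and let $\zeta$ be a choice of one entry in each of its rows. Consider an entry $(u,z)$ of $\omega$ together with $\zeta$. Whether they produce the prescribed bits $v$ and the final bit $b$ depends only on $u$ and $\zeta$. If they do, their contribution to $M_{\omega q}(b)$ is $m_\omega(u,z)$, times a nonnegative number depending only on $(q,\zeta)$, times all factors of \eqref{eq:model} that join $B$ to its complement.

\textbf{Step 2: The joining factors.} The factors involving $K$ multiply to $\exp(\sum_s\theta_{qs}y_s^\omega)$. Here $\theta_{qs}$ depends only on the output words in $q$, and $|\theta_{qs}|\le\sigma_s$ by \eqref{eq:out}. The factors $\Psi$ at sites of depth at most $k_0$ are nonnegative and depend only on the head and on $\zeta$. Sites of depth greater than $D$ have no joining factors. A tail site $s$ is at distance at least $2$ from the complement, so its factors $\Psi$ multiply to $1+g_s(z_s)$, where $g_s$ depends on $\zeta$ and
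\[
|g_s|\le\exp\big(4Ck(s)^{1-\alpha}\big)-1\le\gamma_s .
\]

\textbf{Step 3: Expansion.} Expanding $\prod_s\big(1+\sum_{a\in\cS}g_s(a)\mathbf{1}[z_s=a]\big)$ gives $1$ plus one indicator for each nonempty pattern $\nu$, with a coefficient of modulus at most $\gamma_\nu$. So, apart from the exponential factor, each $\zeta$ contributes an admissible functional of $m_\omega$. Summing over $\zeta$ proves \eqref{eq:dec}.
\end{IEEEproof}

\section{Binary tree and pruning algorithm}\label{sec:alg}
\subsection{Pruning a table}\label{sec:prune}
An exact table can have exponentially many rows, each with exponentially many entries. We reduce both numbers. For the sites with $\sigma_s>0$ let $n_s=\lceil2\sigma_s\rceil$ and $\beta_s=\min(\sigma_s,1/2)$. Put
\begin{equation}\label{eq:par}
\sigma=\sum_s\sigma_s,\qquad E=\prod_{s:\,\sigma_s>0}\frac{n_s}{1-\beta_s^p},\qquad \tau=\Big(\frac{\delta}{E^2}\Big)^{1/(1-p)},\qquad \vartheta=\frac{\delta e^{-2\sigma}}{2d}.
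\end{equation}
We have $\ln n_s\le\ln(1+2\sigma_s)\le(2\sigma_s)^p/p$ and $-\ln(1-\beta_s^p)=O(\sigma_s^p)$. Also $\sum_s\sigma_s^p=O(\rho^p)$ and $\sigma=O(\rho)$. Since $p<1$ and $\rho\le C\ln Q$, it follows that
\begin{equation}\label{eq:E}
E=Q^{o(1)},\qquad\log(1/\vartheta)=O(\log Q),
\end{equation}
uniformly over the blocks. Pruning has three stages.

\emph{Stage 1: entries.} For each row and each head $h$, apply Property \ref{pr:car} to the entries with that head, so as to preserve $m_\omega(h)$ and all $m_\omega(h,\nu)$ with $\gamma_\nu\ge\tau$.

\emph{Stage 2: light heads.} Let $\bar m(h)=\sum_\omega m_\omega(h)$. Discard empty rows and heads with $\bar m(h)=0$, and put $\lambda_\omega=\max_hm_\omega(h)/\bar m(h)$. Whenever $m_\omega(h)<\vartheta\lambda_\omega\bar m(h)$, delete the entries of $\omega$ with head $h$. The numbers $\bar m(h)$ and $\lambda_\omega$ are not updated.

\emph{Stage 3: rows.} Consider a row $\omega$. If $m_\omega(h)=0$, put $c_h=0$. Otherwise let $c_h=(1-\gamma_\emptyset)^j\bar m(h)$, where the integer $j\ge0$ is chosen so that $(1-\gamma_\emptyset)c_h<m_\omega(h)/\lambda_\omega\le c_h$. For each site with $\sigma_s>0$, partition $[-1,1]$ into $n_s$ equal intervals and let $\bar y_s$ be the midpoint of the one containing $y^\omega_s$. Rows with the same $(c_h)$ and $(\bar y_s)$ form a \emph{cell}. The \emph{coordinates} of $\omega$ are
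\begin{equation}\label{eq:coord}
v_{h\emptyset}=\frac1{\gamma_\emptyset}\Big(\frac{m_\omega(h)}{\lambda_\omega c_h}-1\Big),\qquad v_{h\nu}=\frac{m_\omega(h,\nu)}{\lambda_\omega c_h}\quad(\nu\ne\emptyset),\qquad v_s=n_s(y_s^\omega-\bar y_s),
\end{equation}
where the first two are zero if $c_h=0$. All coordinates lie in $[-1,1]$.

Give $v_{h\nu}$ the \emph{weight} $\gamma_\nu$ and $v_s$ the weight $\beta_s$. The weight of a monomial is the product of the weights of its factors, with multiplicity. Let $\cM$ be the set of monomials of weight at least $\tau$; it contains the constant $1$. In each cell, use Property \ref{pr:car} to find $\lambda'_\omega\ge0$, at most $|\cM|$ of them nonzero, with
\begin{equation}\label{eq:match}
\sum_\omega\lambda'_\omega f(v(\omega))=\sum_\omega\lambda_\omega f(v(\omega))\qquad\text{for all }f\in\cM .
\end{equation}
Multiply $m_\omega$ by $\lambda'_\omega/\lambda_\omega$ and discard empty rows. The result is called $\mathrm{Prune}(T)$.

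\begin{theorem}\label{thm:prune}
Under the assumptions of Section \ref{sec:dec}, there is $R=Q^{p/(1-p)+o(1)}$ such that, for every table $T$ on every block, $\hat T=\mathrm{Prune}(T)$ has at most $R$ rows and at most $R$ entries per row. For finite-state processes one can take $R=O((\log Q)^{2d})$. For every context with $|\cE[T]|>0$, we have $|\cE[\hat T]|>0$ and
\begin{equation}\label{eq:err}
\big|\sH(\cE[T])-\sH(\cE[\hat T])\big|=O(\delta\log(1/\delta)),
\end{equation}
with an absolute constant.
\end{theorem}

\begin{IEEEproof}
Fix a context. In each of the first four steps, $M$ denotes the array \eqref{eq:dec} before the stage under discussion.

\textbf{Step 1: Error of Stage 1.} Suppose a row changes from $m$ to $m'$. Only the quantities $m(h,\nu)$ with $\nu\neq\emptyset$ and $\gamma_\nu<\tau$ can change, each by at most $m(h)$. For these patterns $\gamma_\nu\le\tau^{1-p}\gamma_\nu^p$. By \eqref{eq:sum} and \eqref{eq:comp}, every admissible $\Lambda$ satisfies
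\[
|\Lambda(m)-\Lambda(m')|\le\tfrac14\tau^{1-p}\sum_ha_hm(h)\le\delta\Lambda(m).
\]
So the second part of Property \ref{pr:cont} applies with $\eta=\delta$.

\textbf{Step 2: Error of Stage 2.} We have $\sum_\omega\lambda_\omega\le\sum_h\sum_\omega m_\omega(h)/\bar m(h)\le d$. Hence the total deleted mass with head $h$ is at most $\vartheta d\,\bar m(h)$. Let $a_{qbh}$ be the coefficients of $\Lambda_{qb}$, and put $\bar a=\sum_{q,b,h}a_{qbh}\bar m(h)$. By \eqref{eq:comp} and \eqref{eq:dec}, $|M|\ge\frac34e^{-\sigma}\bar a$. The deletion only decreases elements of $M$, by at most $\frac54e^{\sigma}\vartheta d\,\bar a$ in total. This is less than $\delta|M|$, and Property \ref{pr:cont} applies again.

\textbf{Step 3: Expansion inside a cell.} Fix a cell and a label $q$. Write $\Lambda_0,\Lambda_1$ for the two functionals of $q$, and put $\Lambda_*=\Lambda_0+\Lambda_1$. For $b\in\{0,1,*\}$, let $a_{bh},g_{bh\nu}$ be the coefficients of $\Lambda_b$, and put $\ell_b=\sum_ha_{bh}c_h$. Then $\ell_*=\ell_0+\ell_1$. Substituting \eqref{eq:coord} in \eqref{eq:adm} gives
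\begin{equation}
\Lambda_b(m_\omega)=\lambda_\omega\ell_b(1+\Delta_b),\qquad\Delta_b=\sum_h\pi_{bh}\sum_\nu g_{bh\nu}v_{h\nu}.
\end{equation}
Here $g_{bh\emptyset}\triangleq\gamma_\emptyset$, and $\pi_{bh}=a_{bh}c_h/\ell_b$ is a probability vector in $h$. If $\ell_b=0$, then $\Lambda_b$ vanishes on the cell and we put $\Delta_b=0$. By \eqref{eq:sum}, $|\Delta_b|\le1/2$.

The exponential in \eqref{eq:dec} equals $\Gamma e^{\Theta}$, where $\Gamma>0$ is constant on the cell and $\Theta=\sum_s(\theta_{qs}/n_s)v_s$. Since $|\theta_{qs}|/n_s\le\beta_s$, we have $e^{\Theta}\ge\exp(-\sum_s\beta_s)\ge1/E$.

Now expand $e^\Theta\Delta_b^k$ without collecting terms. A term is indexed by exponents $j_s\ge0$ and by pairs $(h_1,\nu_1),\dots,(h_k,\nu_k)$. It is a monomial of weight $W=\prod_s\beta_s^{j_s}\prod_{r}\gamma_{\nu_r}$, with a coefficient of modulus at most $W\prod_r\pi_{bh_r}$. If $W<\tau$, then $W\le\tau^{1-p}W^p$. The sums over the $h_r$ equal one, so the terms outside $\cM$ have total modulus at most
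\begin{equation}\label{eq:tail}
\tau^{1-p}\prod_s(1-\beta_s^p)^{-1}\Big(\sum_\nu\gamma_\nu^p\Big)^k\le2^{-k}E\tau^{1-p}.
\end{equation}

\textbf{Step 4: Error of Stage 3.} The row $(\omega,q)$ contributes $\lambda_\omega\Gamma e^\Theta\ell_*(1+\Delta_*)$ to $|M|$. With $\psi(x)=(1+x)\log(1+x)$, its contribution to $\Phi(M)$ is
\begin{equation}\label{eq:phi}
\lambda_\omega\Gamma e^\Theta\Big[\ell_*\psi(\Delta_*)+\sum_{b=0,1}\ell_b\Big((1+\Delta_b)\log\frac{\ell_*}{\ell_b}-\psi(\Delta_b)\Big)\Big],
\end{equation}
where terms with $\ell_b=0$ are omitted. The Taylor coefficients of $\psi$ have modulus at most $1/\ln2$, and $\sum_b\ell_b\log(\ell_*/\ell_b)=\phi(\ell_0,\ell_1)\le\ell_*$. So for each $k$, the coefficients of $\Delta_0^k,\Delta_1^k,\Delta_*^k$ in the bracket have total modulus at most $4\ell_*$. By \eqref{eq:tail}, each of the two contributions has the form
\[
\lambda_\omega\Gamma\ell_*\big(f(v(\omega))+r_\omega\big),\qquad|r_\omega|\le8E\tau^{1-p},
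\]
where $f$ lies in the span of $\cM$ and is the same for all rows of the cell.

By homogeneity, Stage 3 replaces $\lambda_\omega$ by $\lambda'_\omega$ in this expression and changes nothing else. By \eqref{eq:match}, the sum involving $f$ is preserved, and so is $\sum_\omega\lambda_\omega$. The contribution of the cell and $q$ to either $|M|$ or $\Phi(M)$ therefore changes by at most $16E\tau^{1-p}\Gamma\ell_*\sum_\omega\lambda_\omega$. Their contribution to $|M|$ is at least $\Gamma\ell_*\sum_\omega\lambda_\omega/(2E)$. Summing over cells and labels, $|M|$ and $\Phi(M)$ each change by at most $32E^2\tau^{1-p}|M|=32\delta|M|$. The first part of Property \ref{pr:cont} completes the proof of \eqref{eq:err}. No stage removes more than half of the total mass, so $|\cE[\hat T]|>0$.

\textbf{Step 5: Size.} By \eqref{eq:sum}, at most $\tau^{-p}$ patterns have $\gamma_\nu\ge\tau$. Each row thus keeps at most $d(1+\tau^{-p})$ entries. Summing the $p$-th powers of the weights of all monomials gives
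\[
|\cM|\le\tau^{-p}\prod_s(1-\beta_s^p)^{-1}\prod_\nu(1-\gamma_\nu^p)^{-d}\le2^dE\tau^{-p}.
\]
After Stage 2, each $c_h$ takes $O(\log(1/\vartheta))$ values, so there are $O(E(\log Q)^d)$ cells. Each cell keeps at most $|\cM|$ rows. The stated $R$ now follows from \eqref{eq:par} and \eqref{eq:E}. For a finite-state process $E=1$, and each row keeps at most $d$ entries. The only coordinates are the $v_{h\emptyset}$, of weight $1/16$, so $|\cM|=O((\log Q)^d)$.
\end{IEEEproof}

\subsection{Complexity analysis}
\begin{algorithm}[ht]
\caption{Polarization decomposition with memory}\label{alg}
\begin{algorithmic}[1]
\State $\hat T_{\{t\},1}\gets\mathrm{Prune}(T_{\{t\},1})$ for $t=1,\dots,L$.
\For{each block $B$ with halves $B',B''$, in order of increasing length, and each $j\le|B|/2$}
\State $\hat T_{B,2j-1}\gets\mathrm{Prune}(\hat T_{B',j}\boxminus\hat T_{B'',j})$.
\State $\hat T_{B,2j}\gets\mathrm{Prune}(\hat T_{B',j}\boxplus\hat T_{B'',j})$.
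\EndFor
\State Output $\hat H_i=\sH(\hat T_{[1,L],i})$ for $i=1,\dots,L$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $\cS$, $C$, $\alpha>2$ and $\kappa>5/(\alpha-2)$. For a suitable choice of $p$ and $c_0$, and for every $\alpha$-process with $\rho\le C\ln(L/\epsilon)$, Algorithm \ref{alg} returns numbers with
\[
|\hat H_i-H_i|\le\epsilon\qquad\text{for all }1\le i\le L
\]
in $O(|\cY|\,L\,(L/\epsilon)^\kappa)$ operations. For a finite-state process it uses $O\big(|\cY|\,L\,(\log(L/\epsilon))^{c|\cS|^2}\big)$ operations, where $c$ is an absolute constant.
\end{theorem}

\begin{IEEEproof}
\textbf{Step 1: Accuracy.} Fix $i$, and list the $2L-1$ blocks in order of increasing length. For $0\le n\le2L-1$, evaluate the recursion for $T_{[1,L],i}$ with pruning at the first $n$ blocks only. The case $n=0$ gives \eqref{eq:root}, and the case $n=2L-1$ gives $\hat H_i$.

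In evaluations $n-1$ and $n$, no ancestor of the $n$-th block is pruned, and the sibling tables along its path to the root are the same. The two root tables are therefore $\cE[T]$ and $\cE[\mathrm{Prune}(T)]$ for one context $\cE$. By Theorem \ref{thm:prune} and induction, all total masses are positive and each step costs $O(\delta\log(1/\delta))$. Including the initial truncation, the error is at most an absolute constant times
\[
L\delta\log(1/\delta)\le\epsilon\,(2+\log c_0)/c_0 .
\]
A large $c_0$ makes the error at most $\epsilon$.

\textbf{Step 2: Cost of one table.} We may take $R$ to bound also $D$, $|\cM|$, the number of retained patterns and the number of cells, because $p/(1-p)>1/(\alpha-1)$. Only symbols of depth at most $D$ are used later, so only those are stored.

A combination produces $O(R^2)$ rows, each with $O(R^2)$ entries. For each of the $O(R^2)$ entries of the right table, tabulate $\prod_t\Psi_{st}(a,z''_t)$ for all $a\in\cS$ and the last $D$ sites $s$ of $B'$. This takes $O(D^2)$ operations per entry. The factor involving $K$ takes $O(D^2)$ operations per pair of rows. Each mass \eqref{eq:comb} then takes $O(D)$ operations, so the combination costs $O(R^5)$.

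The retained patterns and the monomials of $\cM$ are closed under removal of a factor. They can thus be listed in $O(R^2)$ operations and all evaluated at one point in $O(R)$ operations. By Property \ref{pr:car}, Stage 1 costs $O(R^3\log R)$ per row, hence $O(R^5\log R)$ in all. Stages 2 and 3 cost no more. A leaf costs at most $|\cY|$ times this bound.

\textbf{Step 3: Total cost.} There are $L(1+\log L)$ tables, so the total is $O(|\cY|L\log L\cdot R^5\log R)$. As $p$ decreases to $1/(\alpha-1)$, the ratio $p/(1-p)$ tends to $1/(\alpha-2)$. Choosing $p$ with $5p/(1-p)<\kappa$ proves the first bound. The second follows from $R=O((\log Q)^{2d})$ and $d=2|\cS|^2$.
\end{IEEEproof}

\begin{corollary}\label{cor:bits}
Fix $\cS$, $C$ and $\alpha>2$. If $\rho=0$ and the values of $w$ and $\Psi$ are rational, all $H_i$ can be computed within $\epsilon$ in a number of bit operations polynomial in the input length and $1/\epsilon$.
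\end{corollary}

The required rounding is described in Appendix \ref{app:bits}.

\textbf{Remark 1:} A BMC with an arbitrary output space and uniform input is covered after quantization. Split the range of the posterior $P(X=0\mid y)$ into intervals of length $\delta$. Replacing the posterior by its mean on each interval changes the law of $L$ uses by at most $L\delta$ in total variation, and it makes the interval a sufficient statistic. Property \ref{pr:cont} bounds the resulting error. All leaves are equal and are pruned once. Given the probabilities of the intervals under both inputs, the total cost is $(L/\epsilon)\,\mathrm{polylog}(L/\epsilon)$.

\subsection{Correlated Gaussian noise}
We use two published results.
\begin{itemize}
\item \emph{Jaffard's theorem} \cite{jaffard}. If a matrix indexed by $\mathbb{Z}$ has entries $O((1+|s-t|)^{-\alpha})$ with $\alpha>1$ and is invertible on $\ell^2(\mathbb{Z})$, then its inverse has entries $O((1+|s-t|)^{-\alpha})$.
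\item \emph{The trapezoidal rule} \cite[Theorem 5.1]{tw}. Let $F$ be analytic in the strip $|\mathrm{Im}\,v|<1$ and tend to zero uniformly at infinity there. If the integral of $|F|$ over every horizontal line in the strip is at most $J$, then $\big|a\sum_{j\in\mathbb{Z}}F(ja)-\int_{\mathbb{R}}F\big|\le2J/(e^{2\pi/a}-1)$ for all $a>0$.
\end{itemize}

\begin{theorem}\label{thm:gauss}
Fix $C$, $\alpha>2$ and $\kappa>5/(\alpha-2)$. Let $Y_t=(-1)^{X_t}+N_t$, where $X_1^L$ is uniform and $N_1^L$ is an independent centred Gaussian vector. Suppose its covariance matrix $\Sigma$ satisfies
\[
\Sigma\succeq C^{-1}I,\qquad|\Sigma_{st}|\le C(1+|s-t|)^{-\alpha}.
\]
Then all $I(W_L^{(i)})$ can be computed deterministically within $\epsilon$ from the entries of $\Sigma$ in $O(L(L/\epsilon)^\kappa)$ operations.
\end{theorem}

\begin{IEEEproof}
\textbf{Step 1: A banded covariance.} Set to zero the entries with $|s-t|>D_1\triangleq\lceil c_1Q^{1/(\alpha-2)}\rceil$, where $c_1$ is a large constant. In Frobenius norm, the change is
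\[
\eta=O\big(\sqrt L\,D_1^{1/2-\alpha}\big)=O\big(c_1^{-1}\epsilon\,Q^{-3/(2\alpha-4)}\big).
\]
For large $c_1$ the new matrix is at least $I/(2C)$, and the divergence between the two Gaussian laws is $O(\eta^2)$. By Pinsker's inequality and Property \ref{pr:cont}, each $H_i$ changes by at most $\epsilon/6$ if $c_1$ is large. We now write $\Sigma$ for the banded matrix and put $G=\Sigma^{-1}$.

We have $|G_{st}|=O((1+|s-t|)^{-\alpha})$, with a constant depending only on $C$ and $\alpha$. Indeed, if there were no such constant, a direct sum of finite counterexamples would contradict Jaffard's theorem.

The matrix $\Sigma$ is block tridiagonal with blocks of size at most $D_1$. Accumulate its Schur complements from the left and from the right. The part of $G$ on any two consecutive blocks then follows from one inversion of size at most $2D_1$. So all $G_{st}$ with $|s-t|\le D_1$ are found in $O(LD_1^2)=O(LQ^\kappa)$ operations.

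\textbf{Step 2: A sufficient statistic.} As in Ungerboeck's receiver \cite{ung}, replace $Y$ by $V=GY$. Write $\xi_t=(-1)^{x_t}$. Given $x$, the vector $V$ is Gaussian with mean $G\xi$ and covariance $G$. The joint density of $(X,V)$ is thus proportional to
\begin{equation}\label{eq:ung}
f(x,v)=\exp\big(-\tfrac12v^\top\Sigma v+v^\top\xi-\tfrac12\xi^\top G\xi\big).
\end{equation}
Fix $i$. For a prefix $u\in\{0,1\}^{i-1}$, let $f_{ub}(v)$ be the sum of $f(x,v)$ over the $x$ whose transform starts with $(u,b)$. Put $F_0=\sum_u(f_{u0}+f_{u1})$ and $F_1=\sum_u\phi(f_{u0},f_{u1})$. Then $H_i=\int F_1/\int F_0$.

\textbf{Step 3: Passing to a lattice.} Fix real values for all coordinates except $v_t$. Then $f_{ub}=g(v_t)\,r_{ub}(v_t)$, where $g$ is a Gaussian function of variance $1/\Sigma_{tt}$ and $r_{ub}$ is a nonnegative combination of $e^{v_t}$ and $e^{-v_t}$. For real $v$ and $|y|<1$, any nonzero combination $r$ of this kind satisfies
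\[
\mathrm{Re}\,r(v+\mathrm{i}y)\ge\tfrac12r(v),\qquad|r(v+\mathrm{i}y)|\le r(v).
\]
Hence $\log r$ is analytic in the strip, and $|\log r(v+\mathrm{i}y)-\log r(v)|=O(1)$. It follows that
\[
\phi(r_{u0},r_{u1})=\sum_br_{ub}\big(\log(r_{u0}+r_{u1})-\log r_{ub}\big)
\]
extends analytically, with modulus $O(r_{u0}(v)+r_{u1}(v))$ at $v+\mathrm{i}y$. If some $r_{ub}$ is identically zero, so is this function. Also $|g(v+\mathrm{i}y)|\le e^{C/2}g(v)$. Thus both $|F_0|$ and $|F_1|$ at $v+\mathrm{i}y$ are $O(F_0(v))$.

Now replace Lebesgue measure by $a$ times the counting measure on $a\mathbb{Z}$, one coordinate at a time. Apply the trapezoidal rule in that coordinate and integrate over the others. For a suitable $a$ with $1/a=O(\log Q)$, each replacement changes $\int F_0$ and $\int F_1$ by at most $\delta_1\int F_0$, where $\delta_1=\epsilon/(12L)$. By Property \ref{pr:cont}, the lattice law has entropies within $\epsilon/6$ of the previous ones.

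\textbf{Step 4: Bounding the outputs.} The argument of Step 3 applies to $e^{\mu v_s}F_0(v)$, uniformly in real $\mu$. So the moment generating function of $V_s$ under the lattice law exceeds the original one by a factor of at most $((1+\delta_1)/(1-\delta_1))^L\le2$. The original one is $\exp(O(|\mu|+\mu^2))$, since $(G\xi)_s$ and $G_{ss}$ are bounded. By the Chernoff bound, the union bound and Property \ref{pr:cont}, there is $A=O(\sqrt{\log Q})$ such that conditioning on $\max_s|V_s|\le A$ changes each $H_i$ by at most $\epsilon/6$.

\textbf{Step 5: Applying Theorem \ref{thm:main}.} Put $y_t=v_t/A$. The resulting law has the form \eqref{eq:model} with $\cS=\{0,1\}$ and
\[
w_t=\exp\big(Ay_t\xi_t-\tfrac12\Sigma_{tt}A^2y_t^2\big),\qquad\Psi_{st}=e^{-G_{st}\xi_s\xi_t},\qquad K_{st}=-A^2\Sigma_{st}.
\]
It is an $\alpha$-process with $\rho=O(\log Q)$ and $|\cY|=O((\log Q)^{3/2})$, and these constants do not depend on $c_1$. Run Algorithm \ref{alg} with accuracy $\epsilon/2$ and an exponent strictly between $5/(\alpha-2)$ and $\kappa$. It reads $G_{st}$ only for $|s-t|\le D=Q^{1/(\alpha-1)+o(1)}$, and $D\le D_1$ when $c_1$ is large. The four errors add up to at most $\epsilon$.
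\end{IEEEproof}

\begin{corollary}\label{cor:smooth}
In the setting of Theorem \ref{thm:gauss}, let the noise be a fixed stationary process whose spectral density is positive and infinitely differentiable on the unit circle. Then the bound $O(L(L/\epsilon)^\kappa)$ holds for every $\kappa>0$.
\end{corollary}
\begin{IEEEproof}
The eigenvalues of $\Sigma$ are at least the minimum of the spectral density. The covariances are its Fourier coefficients, which decay faster than every power. Choose $\alpha>2+5/\kappa$.
\end{IEEEproof}

\subsection{Limits of efficient computation}
\begin{theorem}\label{thm:hard}
Consider $\alpha$-processes with $C=1$, $\rho=0$ and rational data, in which $Y_t=X_t\oplus N_t$ and the input is uniform and independent of the noise.
\begin{enumerate}
\item For every fixed $0<\alpha<2$, computing $I(W_L^{(1)})$ within $1/4$ is NP-hard.
\item For every fixed $\alpha>0$, computing $I(W_L^{(1)})$ within $2^{-2L^3}/100$ is \#P-hard. This remains true if $|\ln\Psi_{st}|\le e^{-(t-s)}$ is required.
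\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We have $U_1=\bigoplus_tX_t$, and $Y_1^L$ is independent of the noise. Hence $H_1=H(\bigoplus_tN_t)$.

\textbf{Step 1: Slow decay.} We may increase $\alpha$ to a rational number below $2$. Take a graph on the vertices $1,\dots,n$ and an integer $1\le k\le n$. Deciding whether it has an independent set of size $k$ is NP-hard \cite{karp}.

Introduce bits $b_0,b_1,\dots,b_n,b_*$. The \emph{conflicting pairs} are the edges, the pairs $\{0,j\}$ with $1\le j\le n$, and $\{0,*\}$. An assignment is \emph{valid} if no conflicting pair has both bits equal to one. Its score is
\[
S(b)=(2k-1)b_0+2\sum_{j=1}^nb_j<4n .
\]
If the independent set exists, the valid assignments of largest score have $b_0=0$, and exactly half of them have $b_*=1$. Otherwise the best valid assignment has $b_0=1$ and $b_*=0$. In both cases the best valid score is at least one.

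Represent each bit by a run of consecutive noise symbols, forced to be equal by the factors $\Psi_{t,t+1}$. The runs have even length $r$, except that the run of $b_*$ has length $r+1$. Pad to the next power of two with symbols that $w_t$ forces to be zero. Then $L=O(nr)$ and $\bigoplus_tN_t=b_*$. Use $w_t$ at the first site of each run to supply the factor $2^{(n+8)S(b)}$.

For all sites $s,t$ in the two runs of a conflicting pair, put $\Psi_{st}=1-\eta N_sN_t$, where $\eta$ is a power of two in $[L^{-\alpha}/4,L^{-\alpha}/2]$. All remaining $\Psi_{st}$ equal one. Condition \eqref{eq:decay} holds because $|\ln\Psi_{st}|\le2\eta\le L^{-\alpha}$ for $t-s\ge2$. A violated pair multiplies the weight by at most $e^{-\eta r^2}$, and $\eta r^2=\Omega(r^{2-\alpha}n^{-\alpha})$. Since $\alpha<2$, some $r$ polynomial in $n$ makes this factor at most $2^{-4n(n+8)}$. Every invalid assignment then has weight at most one.

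The assignments other than the best valid ones thus have total probability at most $2^{n+2}2^{-(n+8)}=1/64$. So $H_1>0.99$ if the independent set exists, and $H_1\le h_2(1/64)<0.12$ otherwise. Accuracy $1/4$ separates the two cases.

\textbf{Step 2: High precision.} Counting the perfect matchings of a graph is \#P-hard \cite{valiant}. After adding disjoint edges, we may assume that the number of vertices is a large power of two $L$. Let $\Pi$ be the number of perfect matchings and $m\le L^2/2$ the number of edges. Put $\eta=2^{-2L^2}$. Let $\Psi_{st}=1+\eta(-1)^{N_s+N_t}$ on the edges and $\Psi_{st}=1$ elsewhere, and let $w_t$ only enforce $Y_t=X_t\oplus N_t$. Both decay conditions hold for large $L$.

Expanding the product over the edges gives
\[
x\triangleq\mathbb{E}(-1)^{\sum_tN_t}=\frac{\sum_{F\text{ odd}}\eta^{|F|}}{\sum_{F\text{ even}}\eta^{|F|}},
\]
where an edge set $F$ is odd or even if all $L$ of its degrees are. An odd set has at least $L/2$ edges, with equality exactly for perfect matchings. Therefore $|x\eta^{-L/2}-\Pi|\le4^m\eta=o(1)$.

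Next, $I(W_L^{(1)})=1-h_2((1-x)/2)=x^2/(2\ln2)+O(x^4)$, and $x^4\eta^{-L}\le2^{4m+4}\eta^L=o(1)$. A nonnegative estimate $\hat I$ with error at most $\eta^L/100$ thus satisfies
\[
\Big|\sqrt{2\ln2\cdot\hat I\,\eta^{-L}}-\Pi\Big|\le0.12+o(1).
\]
Rounding recovers $\Pi$.
\end{IEEEproof}

\textbf{Remark 2:} Corollary \ref{cor:bits} and the first part of Theorem \ref{thm:hard} locate the threshold of tractability for Definition \ref{def:model} at $\alpha=2$, assuming $\mathrm{P}\ne\mathrm{NP}$. The second part rules out a running time polynomial in $L$ and $\log(1/\epsilon)$ for infinite memory, under the same assumption. Neither part concerns Gaussian noise.

\section{Applications}\label{sec:app}
In this section the input is uniform, and the channel satisfies the assumptions of Theorem \ref{thm:gauss}, or those of Theorem \ref{thm:main} with a fixed output alphabet.

\subsection{Polar code construction}
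Given a dimension $k$ and $0<\eta\le1$, compute the $\hat H_i$ with $\epsilon=\eta/(2L)$. Let $\hat\cA$ consist of the $k$ indices with the smallest estimates. Every sum of at most $L$ estimates is accurate within $\eta/2$, so
\begin{equation}
\sum_{i\in\hat\cA}I(W_L^{(i)})\ge\max_{|\cA|=k}\sum_{i\in\cA}I(W_L^{(i)})-\eta .
\end{equation}
Thus the design criterion of \cite{qw} is met within $\eta$, in $O(L(L^2/\eta)^\kappa)$ operations.

The computation also certifies the code. Since $\min(a,1-a)\le h_2(a)/2$, the union bound shows that exact successive cancellation decoding has block error probability at most $\frac12\sum_{i\in\hat\cA}\hat H_i+\eta/4$, on average over uniform frozen bits. For finite-state channels and for the noise of Corollary \ref{cor:smooth}, the cost with $\eta=L^{-c}$ is $O(L^{1+\kappa'})$ for all fixed $c,\kappa'>0$.

\subsection{Rate loss}
The chain rule gives $I(X_1^L;Y_1^L)=\sum_iI(W_L^{(i)})$, with or without memory. One run at accuracy $\epsilon$ therefore gives the information rate $I(X_1^L;Y_1^L)/L$ within $\epsilon$. For every information set $\cA$, the same run gives the rate loss $\frac1L\sum_{i\notin\cA}I(W_L^{(i)})$ within $\epsilon$.

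\section{Discussions}\label{sec:dis}
\subsection{Conclusion}
When pair interactions decay with an exponent above two, a block affects every subchannel through a bounded head and a $p$-summable family of corrections. Preserving the large corrections and their large products keeps all tables small. This yields every subchannel capacity, with a proved additive error, for the processes of Theorem \ref{thm:main} and the Gaussian channels of Theorem \ref{thm:gauss}. For these classes it answers the question about memory raised in \cite{qw}.

\subsection{Future works}
The bounds are asymptotic. Their constants grow very quickly with the number of heads, and we make no claim about running times at practical lengths. The exponent $5/(\alpha-2)$ is not known to be optimal. The case $\alpha=2$ is left open, as are Gaussian noise with $\alpha\le2$, spectral densities with zeros, and long-range interactions among more than two sites.

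\appendices
\section{Proofs of Properties \ref{pr:cont} and \ref{pr:car}}\label{app:prop}
The first part of Property \ref{pr:cont} follows from $0\le\sH(M')\le1$ and
\[
\sH(M)-\sH(M')=\frac{\Phi(M)-\Phi(M')}{|M|}+\sH(M')\frac{|M'|-|M|}{|M|}.
\]
For the second part, let $M^\wedge$ be the elementwise minimum of $M$ and $M'$, and write $M=M^\wedge+J$. Concavity and homogeneity make $\phi$ superadditive and hence increasing. The entropy of a mixture is at most the mean entropy of its components plus the entropy of the mixing variable. Applying this to each $\omega$ and summing by superadditivity gives
\[
0\le\Phi(M)-\Phi(M^\wedge)\le|J|+\phi(|M^\wedge|,|J|)\le(\eta+\phi(1,\eta))|M| .
\]
The difference $\Phi(M')-\Phi(M^\wedge)$ lies in the same range. Since $\phi(1,\eta)=O(\eta\log(1/\eta))$, the identity above finishes the proof.

For Property \ref{pr:car}, first let $n\le2r$. Compute a basis of the linear dependencies among the vectors, in $O(r^3)$ operations. Move the coefficients along a basis element, or its negative, until one of them first vanishes. Remove that vector and eliminate it from the other basis elements, in $O(r^2)$ operations. After at most $2r$ rounds the remaining vectors are independent, so at most $r$ remain.

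If $n>2r$, split the vectors into $2r$ groups whose sizes differ by at most one. Apply the first case to the weighted sums of the groups, and rescale each group accordingly. This costs $O(nr+r^3)$ and removes at least $r\lfloor n/(2r)\rfloor\ge n/4$ vectors. Repeating gives the stated bound.

\section{Proof of Corollary \ref{cor:bits}}\label{app:bits}
Here $E=1$ and $\sigma=0$. Decrease $\alpha$ to a rational number above $2$ and take $p$ rational. Replace each $\gamma_s$ by a larger rational number, and $\gamma_\emptyset,\delta,\tau,\vartheta$ by smaller ones, each within a constant factor. Enlarge $k_0$ so that \eqref{eq:sum} still holds, and take $c_0$ large enough that $\tau\le\gamma_\emptyset$. The proofs above are unaffected, and all tables are rational.

Each use of Property \ref{pr:car} can be implemented by finding a vertex of a rational polyhedron with $r$ equality constraints and nonnegative variables. This takes polynomial time \cite{gls}. Hence one combination and one pruning take time polynomial in $Q$ and in the length of their data.

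It remains to control that length over the levels. After each pruning, let $n$ be the number of entries and $\bar m(h)$ the current mass of head $h$. Round every entry with head $h$ down to a multiple of the largest power of two not exceeding $\vartheta\bar m(h)/n$. This removes at most $\vartheta\bar m(h)$ from each head. By Step 2 in the proof of Theorem \ref{thm:prune}, it adds only $O(\delta\log(1/\delta))$ to \eqref{eq:err}.

Stages 1 and 3 preserve the mass of each head, the latter because $1$ and $v_{h\emptyset}$ belong to $\cM$. Stage 2 keeps at least half of it. Suppose that, at level $k$, all stored masses are multiples of $2^{-b_k}$ and each table has total mass at most $2^{b_k}$. At the next level, every nonzero head mass before rounding lies between $2^{-2b_k-P}$ and $2^{2b_k+P}$, where $P$ is polynomial in the input length. After rounding we can therefore take $b_{k+1}=2b_k+P+O(\log Q)$. Over $\log L$ levels this gives $b_k=O(L(b_0+P+\log Q))$, which is polynomial. The final logarithms are evaluated with $O(\log Q)$ bits of accuracy after normalization, and the constants are adjusted to absorb the extra errors.

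\begin{thebibliography}{99}
\bibitem{arikan} E. Ar{\i}kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, 2009.
\bibitem{tv} I. Tal and A. Vardy, ``How to construct polar codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 10, 2013.
\bibitem{phtt} R. Pedarsani, S. H. Hassani, I. Tal, and E. Telatar, ``On the construction of polar codes,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{kt} A. Kartowsky and I. Tal, ``Greedy-merge degrading has optimal power-law,'' arXiv:1701.02119.
\bibitem{mhu} M. Mondelli, S. H. Hassani, and R. Urbanke, ``Construction of polar codes with sublinear complexity,'' arXiv:1612.05295.
\bibitem{xwb} D. Xu, M. Wiese, and H. Boche, ``Complex analysis of channel polarization on discrete BMS channels,'' arXiv:2605.03805.
\bibitem{qw} T. Qi and J. Wang, ``Polarization decomposition and its applications,'' arXiv:2505.01152.
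\bibitem{st} E. \c{S}a\c{s}o\u{g}lu and I. Tal, ``Polar coding for processes with memory,'' arXiv:1602.01870.
\bibitem{sht} B. Shuval and I. Tal, ``Fast polarization for processes with memory,'' arXiv:1710.02849.
\bibitem{qw2} T. Qi and J. Wang, ``Channel polarization under channel noise with memory,'' arXiv:2411.16557.
\bibitem{wang} R. Wang, J. Honda, H. Yamamoto, R. Liu, and Y. Hou, ``Construction of polar codes for channels with memory,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2015.
\bibitem{gns} V. Guruswami, P. Nakkiran, and M. Sudan, ``Algorithmic polarization for hidden Markov models,'' arXiv:1810.01969.
\bibitem{akkk} R. Achutha, D. Kim, Y. Kimura, and T. Kuwahara, ``Provably efficient simulation of 1D long-range interacting systems at any temperature,'' arXiv:2409.02819.
\bibitem{fll} W. Feng, L. Liu, and T. Liu, ``On deterministically approximating total variation distance,'' arXiv:2309.14696.
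\bibitem{ll} C. Litterer and T. Lyons, ``High order recombination and an application to cubature on Wiener space,'' \emph{Ann. Appl. Probab.}, vol. 22, 2012.
\bibitem{cds} A. Cohen, R. DeVore, and C. Schwab, ``Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's,'' \emph{Anal. Appl.}, vol. 9, 2011.
\bibitem{ruelle} D. Ruelle, ``Statistical mechanics of a one-dimensional lattice gas,'' \emph{Commun. Math. Phys.}, vol. 9, 1968.
\bibitem{dyson} F. J. Dyson, ``Existence of a phase-transition in a one-dimensional Ising ferromagnet,'' \emph{Commun. Math. Phys.}, vol. 12, 1969.
\bibitem{jaffard} S. Jaffard, ``Propri\'et\'es des matrices bien localis\'ees pr\`es de leur diagonale et quelques applications,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol. 7, 1990.
\bibitem{tw} L. N. Trefethen and J. A. C. Weideman, ``The exponentially convergent trapezoidal rule,'' \emph{SIAM Rev.}, vol. 56, 2014.
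\bibitem{ung} G. Ungerboeck, ``Adaptive maximum-likelihood receiver for carrier-modulated data-transmission systems,'' \emph{IEEE Trans. Commun.}, vol. 22, 1974.
\bibitem{karp} R. M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972.
\bibitem{valiant} L. G. Valiant, ``The complexity of computing the permanent,'' \emph{Theoret. Comput. Sci.}, vol. 8, 1979.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}

\end{document}
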